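# Universality of solution sets in semidefinite linear complementarity problems for stable Lyapunov and Stein transformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the possible solution sets of semidefinite linear complementarity problems with the P-property. In the first part, we show that a subset of $\mathbb R^d$ is the one-to-one linear image of such a solution set if and only if it is nonempty, compact, and semialgebraic. The order of the problem is allowed to depend on the set. Every such set already arises from a Lyapunov transformation $X\mapsto AX+XA^T$ in which all eigenvalues of $A$ equal one, and from a Stein transformation $X\mapsto X-AXA^T$ with $A$ nilpotent. For both classes, deciding whether a given problem has a second solution is complete for the existential theory of the reals, and deciding whether it has infinitely many is at least as hard. In the second part, we show that every nonempty compact real algebraic set arises in the same way from a union of connected components of a Lyapunov solution set in which $A$ is diagonal with distinct negative entries. These results answer two finiteness questions of Gowda and Song in the negative.

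## 1. Introduction

Write $\mathcal S^n$ for the space of real symmetric matrices of order $n$. For a linear map $L:\mathcal S^n\to\mathcal S^n$ and $Q\in\mathcal S^n$, the solution set of the semidefinite linear complementarity problem (SDLCP) is

$$\mathrm{SOL}(L,Q)=\{X\in\mathcal S^n:\ X\succeq0,\ \ L(X)+Q\succeq 0,\ \ X(L(X)+Q)=0\}.$$

In the standard linear complementarity problem, principal minors control the solution sets. If none vanishes, all solution sets are finite, and if all are positive, every solution set is a single point [2]. Gowda and Song [5], [6] carried these two conditions over to the SDLCP as nondegeneracy and the P-property. The principal examples are

$$L_A(X)=AX+XA^T\qquad\text{and}\qquad S_A(X)=X-AXA^T,$$

which have the P-property exactly when $A$ is positive stable and Schur stable, respectively [5], [4].

The P-property makes every solution set nonempty and compact, but it does not give uniqueness [5]. In [6], Gowda and Song proved that all solution sets of $L$ are finite if and only if $L$ is nondegenerate and every solution is locally-star-like. Malik and Mohan [9] later studied finiteness over general cones. Three matters were left open in [6]:

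* Does the P-property, or at least positive stability of $A$ when $L=L_A$, force finite solution sets?
* How can the locally-star-like property be verified?
* Are the solution sets of a nondegenerate $L_A$ finite when $A$ is symmetric and its negative eigenvalues are simple? This was considered very likely.

Behind the first question lies a broader one: what does the P-property say about a solution set? In the first part of the paper we answer it completely, up to one-to-one linear projection. A solution set is nonempty, compact, and semialgebraic, and there is no other restriction (Theorem 10). This remains true if we allow only $L_A$ with $\sigma(A)=\{1\}$, or only $S_A$ with $A$ nilpotent. The prescribed set corresponds to the *entire* solution set, with no extra solutions. The construction also shows that, for given data, detecting nonuniqueness, an infinite solution set, or a failure of the locally-star-like property is at least as hard as deciding solvability of real polynomial systems (Theorem 11).

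In the second part, we turn to symmetric $A$. Under the conditions in the third question, every nonempty compact real algebraic set occurs as a union of components of a solution set (Theorem 12). There we do not control the remaining components. We also do not classify the individual matrices $A$ whose solution sets are finite for all $Q$.

Theorem 10 is a universality theorem in the tradition of Mnëv [10] and of Datta's theorem on Nash equilibria [3]. Its proof passes through the equation $Y=(I-\Phi(Y))^+$ with $\Phi$ completely positive, a matrix version of the equilibrium equation of an inhibitory threshold-linear network [8]. We place this equation inside a stable problem by means of a principal subtransformation, in the sense of [7], of $L^{-1}$. Such an embedding is ordinarily only approximate, and an arbitrarily small error can destroy a continuum of solutions. The main point is a condition under which the embedding is exact.

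## 2. Preliminaries

We use $\langle X,Y\rangle=\operatorname{tr}(XY)$ on $\mathcal S^n$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the Frobenius norm of a matrix, or the induced norm of a transformation. We write $\sigma(A)$ for the spectrum of $A$, $X\oplus Y$ for a block diagonal matrix, and $\otimes$ for the Kronecker product.

The map $X\mapsto X^+$ is the projection onto the positive semidefinite cone. It is nonexpansive, and

$$Y=(Y-X)^+\iff X\succeq0,\quad Y\succeq0,\quad XY=0.\tag{1}$$

**Definition 1** ([5], [6]).

(a) $L$ has the *P-property* if $X=0$ is the only matrix with $XL(X)=L(X)X\preceq0$.

(b) $L$ is *nondegenerate* if $X=0$ is the only matrix with $XL(X)=0$.

(c) A solution $X_0$ is *locally-star-like* if the segment from $X_0$ to each sufficiently close solution consists of solutions.

**Proposition 2** ([4], [5], [6]).

(i) *If $L$ has the P-property, then $L$ is nondegenerate and every $\mathrm{SOL}(L,Q)$ is nonempty and compact.*

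(ii) *$L_A$ has the P-property if and only if $\sigma(A)$ lies in the open right half-plane. $S_A$ has it if and only if $\sigma(A)$ lies in the open unit disk.*

(iii) *If $L$ is nondegenerate, then $\mathrm{SOL}(L,Q)$ contains no nontrivial line segment. In this case a solution is locally-star-like if and only if it is isolated.*

Item (iii) is contained in the proof of Theorem 7 of [6].

A set is *semialgebraic* if it is a finite union of sets each defined by finitely many polynomial equations and inequalities. Every $\mathrm{SOL}(L,Q)$ is semialgebraic, as are its linear images. We refer to [1] for standard facts about such sets.

**Definition 3.** A set $F\subseteq\mathcal S^n$ *represents* $E\subseteq\mathbb R^d$ if some linear map $\mathcal S^n\to\mathbb R^d$ takes $F$ bijectively onto $E$.

When $F$ is compact, this bijection is a semialgebraic homeomorphism. By Proposition 2(iii), one cannot in general ask that its inverse be affine.

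## 3. Completely positive equations and stable transformations

Given $K_1,\dots,K_N\in\mathbb R^{m\times m}$, put $\Phi(Y)=\sum_iK_iYK_i^T$ and

$$\rho(Y)=\|Y-(I-\Phi(Y))^+\|,\qquad \omega(Y)=\|Y-Y^2\|+\sum_i\|YK_iY\|.$$

Let $\operatorname{Fix}(\Phi)=\{Y\in\mathcal S^m:\rho(Y)=0\}$.

**Definition 4.** The family $K_1,\dots,K_N$ is *rigid*, with constant $\Gamma\ge1$, if

$$\omega(Y)\le\Gamma\rho(Y)\qquad\text{whenever }Y\succeq0\text{ and }\rho(Y)\le1/\Gamma .$$

Rigidity does not bound the distance to $\operatorname{Fix}(\Phi)$ by a multiple of $\rho$. It is therefore compatible with very singular sets $\operatorname{Fix}(\Phi)$.

**Theorem 5.** *Let $K_1,\dots,K_N$ be rigid. Then there are $n$, a matrix $A$ with $\sigma(A)=\{1\}$, a matrix $Q\in\mathcal S^n$, and an affine map $\Xi:\mathcal S^m\to\mathcal S^n$ such that*

$$\mathrm{SOL}(L_A,Q)=\Xi(\operatorname{Fix}(\Phi)).$$

*The last $m\times m$ diagonal block of $\Xi(Y)$ is $Y+tI$ for a constant $t>0$. The same statement holds for $S_A$ with a nilpotent $A$.*

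*Proof.* We divide the proof into three steps.

*Step 1: the construction.* By appending zero matrices to the family, assume that $N+1=r^2$ for an integer $r\ge2$. Let $e_0$ be the first coordinate vector of $\mathbb R^{N+1}$ and $\mathbf 1$ the vector of ones.

In the Lyapunov case, let $J'$ be lower triangular with $1$ on the diagonal and $2$ below it, so that $J'+J'^T=2\mathbf 1\mathbf 1^T$. Let $V$ be the Householder reflection exchanging $\mathbf 1/r$ and $e_0$, and put $J=VJ'V/(2r^2)$. Then

$$J+J^T=e_0e_0^T,\qquad \sigma(J)=\{1/(2r^2)\}.$$

In the Stein case, let $J$ be the nilpotent lower shift, so that $I-JJ^T=e_0e_0^T$. In both cases $J$ is rational.

For $\beta\in(1,2]$, set $t=1/(\beta^2-1)$, $n=(N+1)m$, and

$$T=\begin{bmatrix}I_m&\beta[K_1\ \cdots\ K_N]\\0&I_{Nm}\end{bmatrix},\qquad A=T(J\otimes I_m)T^{-1},\qquad R=(-I_m)\oplus tI_{Nm}.$$

Let $L$ be $L_A$ or $S_A$, according to the case, and put $Q=-L(R)$. In the Lyapunov case, multiplying $A$ and $Q$ by $2r^2$ at the end gives $\sigma(A)=\{1\}$ without changing the solution set.

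The choice of $J$ gives

$$L\big(T(I_{N+1}\otimes Y)T^T\big)=T(Y\oplus0)T^T=Y\oplus0 .$$

Hence the affine map $\Xi(Y):=L^{-1}(Y\oplus0)+R$ is

$$\Xi(Y)=\begin{bmatrix}Y+\beta^2\Phi(Y)-I&\beta K_1Y&\cdots&\beta K_NY\\ \beta YK_1^T&Y+tI&&\\ \vdots&&\ddots&\\ \beta YK_N^T&&&Y+tI\end{bmatrix}.\tag{2}$$

Put $F(Y)=Y+\Phi(Y)-I$. For $Y\succeq0$, the Schur complement of the last $N$ diagonal blocks in (2) is $Y-I+\beta^2\Phi\big(tY(Y+tI)^{-1}\big)$. Since $\beta^2t=t+1$, it equals

$$F(Y)+\Phi\big((Y-Y^2)(Y+tI)^{-1}\big).\tag{3}$$

Suppose that $\omega(Y)=0$. Then $\Xi(Y)(Y\oplus0)=0$, $F(Y)Y=0$, and (3) reduces to $F(Y)$. Also $L(\Xi(Y))+Q=Y\oplus0\succeq0$. Therefore, by (1),

$$\Xi(Y)\in\mathrm{SOL}(L,Q)\iff F(Y)\succeq0\iff Y\in\operatorname{Fix}(\Phi).$$

By rigidity, $\omega$ vanishes on $\operatorname{Fix}(\Phi)$. It remains to show that, when $t$ is large, every solution equals $\Xi(Y)$ for some $Y$ with $\omega(Y)=0$.

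*Step 2: a bound independent of $t$.* Constants in $O(\cdot)$ will depend neither on $\beta$ nor on the solution. The matrices $T$ and $T^{-1}$ are $O(1)$, and hence so are $L$ and $L^{-1}$.

We claim that there is $\mu>0$, independent of $\beta$, such that

$$\langle W,L^{-1}(W)\rangle\ge\mu\|W\|^2\qquad(W\succeq0).$$

In the Stein case, $L^{-1}(W)=\sum_{j\ge0}A^jW(A^T)^j\succeq W$. In the Lyapunov case, $L^{-1}=\int_0^\infty e^{-sL}\,ds$, where $e^{-sL}(W)=e^{-sA}We^{-sA^T}\succeq0$. Thus $\langle W,e^{-sL}(W)\rangle$ is nonnegative for all $s$, and it is at least $\|W\|^2/2$ for $0\le s\le1/(4\|L\|)$. This proves the claim.

Now let $X\in\mathrm{SOL}(L,Q)$ and $W=L(X)+Q$, so that $X=L^{-1}(W)+R$. Write

$$W=\begin{bmatrix}Y&Z^T\\Z&Z'\end{bmatrix},\qquad X=\begin{bmatrix}X_0&G^T\\G&D\end{bmatrix},$$

with leading blocks of order $m$. From $\langle W,X\rangle=0$ we get

$$\mu\|W\|^2\le\operatorname{tr}Y-t\operatorname{tr}Z'\le\sqrt m\,\|W\|.$$

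So $W=O(1)$, $G=O(1)$, and $D=tI+O(1)$. For large $t$ we have $D\succ0$ and $D^{-1}=O(1/t)$.

*Step 3: exactness.* The equation $XW=0$ gives

$$Z=-D^{-1}GY,\qquad Z'=-D^{-1}GZ^T.$$

Let $\zeta=\|W-(Y\oplus0)\|$. Then $\zeta=O(\|GY\|/t)$. On the other hand $X=\Xi(Y)+O(\zeta)$, so (2) gives $GY=O(\omega(Y)+\zeta)$. For large $t$ it follows that

$$\zeta=O(\omega(Y)/t).\tag{4}$$

The Schur complement $\widetilde F=X_0-G^TD^{-1}G$ is positive semidefinite, and $\widetilde FY=X_0Y+G^TZ=0$. Thus $Y=(Y-\widetilde F)^+$. Moreover, $\widetilde F$ differs from (3) by $O(\zeta)$, so

$$\rho(Y)=\|(Y-\widetilde F)^+-(Y-F(Y))^+\|\le\|\widetilde F-F(Y)\|=O(\omega(Y)/t).$$

Since $\omega(Y)=O(1)$, rigidity applies for large $t$ and yields $\omega(Y)=O(\Gamma\omega(Y)/t)$. For large $t$ this forces $\omega(Y)=0$. Then $\zeta=0$ by (4), and $X=\Xi(Y)$. ∎

*Remark.* Let $L_0$ be the Lyapunov or Stein transformation of $J\otimes I_m$. Each constant above is bounded by a fixed polynomial in $m$, $N$, $\max_i\|K_i\|$, $\|L_0\|$, $\|L_0^{-1}\|$, and $\Gamma$. It therefore suffices that $t$ exceed a fixed polynomial in these quantities. If $\beta$ and the $K_i$ are rational, so are $A$, $Q$, and $\Xi$.

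## 4. Quadratic inequalities and the solution sets of stable problems

We now construct rigid families from systems of quadratic inequalities. For $B_1,\dots,B_q\in\mathcal S^k$, put

$$c(u)=\sum_j(u^TB_ju)^+,\qquad\Omega=\{u\in\mathbb R^k:\|u\|=1,\ c(u)=0\}.$$

**Definition 6.** The system $B_1,\dots,B_q$ is *anchored* at $e\in\Omega$, with constant $H\ge1$, if

(a) $-I\preceq B_j\preceq I$ for all $j$, and $B_1=\frac9{10}I-ee^T$;

(b) $\operatorname{dist}(u,\Omega)\le Hc(u)$ for all unit vectors $u$ with $\|u-e\|\le1/H$.

The error bound (b) is required near one point only. This is why the following lemma, proved in Appendix A, holds without any smoothness assumption.

**Lemma 7.** *Every nonempty compact semialgebraic set is represented by $\{uu^T:u\in\Omega\}$ for some anchored system.*

Fix an anchored system, and put

$$\kappa=\frac1{100qH},\qquad C_j=100(I-ee^T)+\kappa(I+B_j)\succeq0 .$$

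For $Y\in\mathcal S^{k+q}$, let $U$ be its leading $k\times k$ block and let $\tau_1,\dots,\tau_q$ be its last $q$ diagonal entries. Define

$$\Phi(Y)=\Big(2\big((\operatorname{tr}U)I-U\big)+\sum_j\tau_jC_j\Big)\oplus\operatorname{diag}\big(\langle I-B_j,U\rangle\big)_{j=1}^q.\tag{5}$$

In the equation $Y=(I-\Phi(Y))^+$, the first term of (5) allows $U$ to be any rank-one projection $uu^T$. The number $\tau_j$ measures the violation of the $j$th inequality. Any violation pushes $u$ toward $e$, where there is none. This last device goes back to Robbins [12], who showed that every nonempty closed subset of a ball is a fixed point set. The small terms $\kappa B_j$ make the mechanism stable under perturbation near $e$.

**Lemma 8.** *Suppose that $U,\Delta\in\mathcal S^k$ and $\tau,\delta\in\mathbb R^q$ satisfy*

$$U=\Big(I-2\big((\operatorname{tr}U)I-U\big)-\sum_j\tau_jC_j-\Delta\Big)^+,\qquad\tau_j=\big(1-\langle I-B_j,U\rangle-\delta_j\big)^+,$$

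*and that $\eta:=\|\Delta\|+\sum_j|\delta_j|\le1/100$. Put $s=\sum_j\tau_j$. Then $U=\lambda uu^T$ for a unit vector $u$, and*

$$s\le\eta/\kappa^2,\qquad|1-\lambda|\le101s+\eta .$$

*Proof.* Put $a=\operatorname{tr}U$, $p=e^TUe$, and $C=\sum_j\tau_jC_j\succeq0$. By (1),

$$X:=(2a-1)I-U+C+\Delta\succeq0,\qquad U\succeq0,\qquad XU=0.$$

Since $\tau_j\le1+|\delta_j|$, we have $s\le2q$ and $\kappa s\le1/50$.

*Step 1: $U$ has rank one.* From $\langle U,X\rangle=0$ and $\|U\|^2\le a^2$, we obtain

$$a^2+100s(a-p)\le(1+\eta)a .$$

Hence $a\le1.01$ and $100s(a-p)\le1/2$.

We claim that $p\ge3/4$. If $s\ge1/10$, then $a-p\le1/20$. The inequalities $e^TXe\ge0$ and $e^TB_je\le0$ then give

$$p\ge1-2(a-p)-\kappa s-\eta\ge0.87 .$$

If $s<1/10$, then $1/10>\tau_1\ge1-a/10-p-\eta$, so $p>0.78$. This proves the claim.

Let $\lambda\ge p$ be the largest eigenvalue of $U$, with unit eigenvector $u$. If a unit eigenvector $v\perp u$ had a positive eigenvalue $\lambda'$, we would get

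$$0=v^TXv\ge2a-1-\lambda'-\eta\ge2\lambda-1-\eta>0 .$$

Thus $U=\lambda uu^T$ with $3/4\le\lambda\le1.01$. Choose the sign of $u$ so that $\alpha:=e^Tu\ge0$. Since $\alpha^2=p/\lambda$, we have $\alpha\ge4/5$.

Put $z=e-\alpha u$ and $\Pi=I-uu^T$. The equation $Xu=0$ reads $(C+\Delta)u=(1-\lambda)u$. Its components along $u$ and orthogonal to $u$ give

$$|1-\lambda|\le(100\|z\|^2+2\kappa)s+\eta,\tag{6}$$

$$100\alpha s\,z=\kappa\,\Pi\sum_j\tau_jB_ju+\Pi\Delta u.\tag{7}$$

The asserted bound on $|1-\lambda|$ follows from (6).

*Step 2: the bound on $s$.* Suppose, to the contrary, that $\eta<\kappa^2s$. Put

$$B=\frac1s\sum_j\tau_jB_j,\qquad b=\Pi Bu .$$

Then $-I\preceq B\preceq I$, $\|b\|\le1$, and (7) gives

$$\|100\alpha z-\kappa b\|\le\kappa^2.\tag{8}$$

So $\|z\|\le\kappa/40$, and (6) gives $|1-\lambda|\le3\kappa s$. It follows that

$$\tau_j=(\lambda u^TB_ju+\theta_j)^+,\qquad\text{where }\theta_j=1-\lambda-\delta_j,\quad|\theta_j|\le4\kappa s .$$

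Summing over $j$ yields $\lambda c(u)\le(1+4q\kappa)s$. Multiplying by $\tau_j$ before summing yields

$$\lambda s\,u^TBu=\sum_j\tau_j(\tau_j-\theta_j)\ge s^2/q-4\kappa s^2 .$$

As $4q\kappa\le0.04$, we conclude that

$$c(u)\le2s,\qquad u^TBu\ge\frac s{2q}.\tag{9}$$

Every $v\in\Omega$ satisfies $v^TBv\le0$. Writing $v=\gamma u+w$ with $w\perp u$, we get

$$\gamma^2u^TBu+2\gamma\,w^Tb\le\|w\|^2.\tag{10}$$

We apply this to two choices of $v$.

First take $v=e$. By (9) and (10), $z^Tb\le\|z\|^2$. Pairing the vector in (8) with $z$ now gives

$$80\|z\|^2\le\kappa\|z\|^2+\kappa^2\|z\|,$$

so $\|z\|\le\kappa^2/79$. Returning to (8), we find that $\|b\|\le3\kappa$.

Next let $v$ be a point of $\Omega$ nearest to $u$. We have $\|u-e\|\le\sqrt2\,\|z\|\le\kappa\le1/H$. By Definition 6(b) and (9),

$$\|w\|\le\|u-v\|\le\min\{\kappa,\,2Hs\}.$$

In particular $\gamma^2\ge1/2$. Now (9) and (10) give

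$$\frac s{4q}\le\|w\|\,(2\|b\|+\|w\|)\le14H\kappa s=\frac{0.14\,s}{q},$$

which is impossible because $s>0$. ∎

**Proposition 9.** *The map (5) is given by a rigid family, and*

$$\operatorname{Fix}(\Phi)=\{uu^T\oplus0:u\in\Omega\}.$$

*Proof.* Let $f_1,\dots,f_{k+q}$ be the coordinate vectors, and regard $\mathbb R^k$ as the span of the first $k$. Write each of the positive semidefinite matrices $I-B_j$ and $C_j$ as a sum of matrices $ww^T$. Take the family consisting of

* two copies of $f_if_l^T-f_lf_i^T$ for each $i<l\le k$;
* $f_{k+j}w^T$ for each term $ww^T$ of $I-B_j$;
* $wf_{k+j}^T$ for each term $ww^T$ of $C_j$.

Direct multiplication gives (5). The leading $k\times k$ block of each member is skew-symmetric. Hence $\omega(uu^T\oplus0)=0$ for every unit vector $u$.

Let $Y\succeq0$ and $Y'=(I-\Phi(Y))^+$. Because of the form of (5), we may write

$$Y'=U\oplus\operatorname{diag}(\tau),\qquad\Phi(Y-Y')=\Delta\oplus\operatorname{diag}(\delta).$$

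These data satisfy the equations of Lemma 8, with $\eta\le(q+1)\|\Phi\|\rho(Y)$. If this bound is at most $1/100$, the lemma gives a unit vector $u$ with

$$\|Y-(uu^T\oplus0)\|\le\rho(Y)+103\eta/\kappa^2.\tag{11}$$

Since $\omega$ is Lipschitz on bounded sets, the family is rigid. The constant $\Gamma$ can be taken to be a fixed polynomial in $q$, $H$, the size of the family, and the largest norm of a member.

By (11), every fixed point has the form $uu^T\oplus0$ with $\|u\|=1$. For such a matrix $Y$,

$$(I-\Phi(Y))^+=uu^T\oplus\operatorname{diag}\big((u^TB_ju)^+\big),$$

which equals $Y$ exactly when $u\in\Omega$. ∎

We now come to the main result.

**Theorem 10.** *For a set $E\subseteq\mathbb R^d$, the following are equivalent.*

(a) *$E$ is nonempty, compact, and semialgebraic.*

(b) *$E$ is represented by some $\mathrm{SOL}(L,Q)$, where $L$ has the P-property.*

(c) *$E$ is represented by some $\mathrm{SOL}(L_A,Q)$, where $\sigma(A)=\{1\}$.*

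(d) *$E$ is represented by some $\mathrm{SOL}(S_A,Q)$, where $A$ is nilpotent.*

*Proof.* Proposition 2 shows that each of (c) and (d) implies (b), and that (b) implies (a).

Assume (a). Lemma 7, Proposition 9, and Theorem 5 give a problem of either type whose solution set is $\{\Xi(uu^T\oplus0):u\in\Omega\}$, where $\{uu^T:u\in\Omega\}$ represents $E$. The matrix $uu^T$ can be read off the last diagonal block of the solution. So an affine map takes the solution set bijectively onto $E$. The trace of that block is the nonzero constant $1+(k+q)t$ on the solution set, so the affine map agrees there with a linear one. ∎

*Remark.* Compact semialgebraic sets can be triangulated [1, Chapter 9]. Hence the homeomorphism types of the sets $\mathrm{SOL}(L_A,Q)$ with $A$ positive stable are exactly those of nonempty finite simplicial complexes. The same is true for $S_A$ with $A$ Schur stable.

We next consider the cost of recognizing finiteness. The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to deciding real solvability of a system of integer polynomial equations and inequalities. It contains NP. We use the fact that deciding whether integer polynomials of degree at most two have a common zero in the closed unit ball is $\exists\mathbb R$-complete [13].

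**Theorem 11.** *Consider rational data $(A,Q)$, either with $L=L_A$ and $\sigma(A)=\{1\}$, or with $L=S_A$ and $A$ nilpotent. In each case:*

(a) *deciding whether $\mathrm{SOL}(L,Q)$ has more than one element is $\exists\mathbb R$-complete;*

(b) *deciding whether $\mathrm{SOL}(L,Q)$ is infinite is $\exists\mathbb R$-hard;*

(c) *deciding whether a given rational solution fails to be locally-star-like is $\exists\mathbb R$-hard.*

*Proof.* Membership in (a) follows by writing each positive semidefinite matrix as $ZZ^T$.

For hardness, let $g_1,\dots,g_l$ be integer polynomials of degree at most two on $\mathbb R^d$, and let $\hat g_i(x,s)=s^2g_i(x/s)$ be their homogenizations. For $\alpha\in\{0,\frac12\}$, let $E_\alpha$ consist of the points $(x,s,z)\in\mathbb R^{d+2}$ with

$$z^2=z,\quad\alpha z\le s\le z,\quad-s\le x_j\le s,\quad\|x\|^2\le s^2,\quad\hat g_i(x,s)=0\quad\text{for all }i,j.$$

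The only point with $z=0$ is the origin. If the $g_i$ have no common zero in the unit ball, then $E_{1/2}=\{0\}$ and $E_0=\{0,p\}$, where $p=(0,0,1)$. If $\xi$ is such a zero, the points $(s\xi,s,1)$ show that $E_{1/2}$ is infinite and that $p$ is not isolated in $E_0$.

Let $v$ be the total violation of the constraints at a point with $|z|\le1/2$. Then $|z|\le2v$, $|s|\le3v$, and $|x_j|\le4v$. So an error bound with constant $4d+5$ holds near the origin.

Scale $E_\alpha$ by $15/113$, which places it in the ball of radius $1/4$, and apply Step 4 of Appendix A. We obtain a rational anchored system, with $ee^T$ rational and an integer $H$ of polynomial bit length. Since $15^2+112^2=113^2$, the matrix $uu^T$ corresponding to $p$ is rational.

The family in Proposition 9 can be computed over the rationals in polynomial time. Indeed, symmetric elimination writes a rational positive semidefinite matrix as a sum of terms $(a/b)ww^T$, with $w$ rational and $a,b$ positive integers. The binary expansion of $ab$ writes $a/b=ab/b^2$ as a sum of polynomially many rational squares.

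By Cramer's rule, $\log\|L_0^{-1}\|$ is polynomially bounded. The remark after Theorem 5 therefore allows $\beta=1+2^{-M}$ with $M$ polynomial in the input length. Thus $A$, $Q$, and, for $\alpha=0$, the solution corresponding to $p$ are computable in polynomial time.

Taking $\alpha=1/2$ proves (a) and (b). Taking $\alpha=0$ and using Proposition 2(iii) proves (c). ∎

## 5. Symmetric matrices with simple eigenvalues

A diagonal matrix with distinct negative entries meets all the conditions under which finiteness was expected in [6]. That expectation already fails in order three.

*Example 1.* Let $A=-\operatorname{diag}(1,2,3)$ and $Q=2I-A$. If $u$ is a unit vector with $u_1^2=u_3^2$, then $u^TAu=-2$. The matrix $Y=L_A(uu^T)+Q$ therefore satisfies $Yu=0$. On $u^\perp$ its quadratic form agrees with that of $Q\succ0$. So every such $uu^T$ is a solution.

Much more is true. The encoding in the next proof is close to Reineke's realization of projective varieties as quiver Grassmannians [11].

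**Theorem 12.** *Let $E\subseteq\mathbb R^d$ be a nonempty compact real algebraic set. There exist a diagonal matrix $A$ with distinct negative entries and a symmetric matrix $Q$ such that a union of connected components of $\mathrm{SOL}(L_A,Q)$ represents $E$. The pair $(A,Q)$ can be taken arbitrarily close to $(-\frac12I,I)$.*

*Proof.* Introduce variables for monomials and rescale. Then $E$ is the one-to-one linear image of a set $E'$ that lies in the ball of radius $1/4$ and is defined by equations of degree at most two.

Homogenize these equations with a variable $w$, and add the equation $\|x\|^2+y^2-w^2=0$. This gives quadratic forms $B_1,\dots,B_q$ in $u=(x,y,w)\in\mathbb R^k$. Their common unit zeros are the vectors

$$\pm\big(x,\ \pm\sqrt{1-\|x\|^2},\ 1\big)/\sqrt2\qquad(x\in E'),$$

with independent signs. The corresponding matrices $uu^T$ form two disjoint compact sets, according to the sign of $yw$, and each of these represents $E$.

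*The data.* Let $\mathbb R^n$ be the direct sum of $q+1$ copies of $\mathbb R^k$, numbered $0,\dots,q$, and one copy of $\mathbb R^{k(q+1)}$, numbered $q+1$. Let $T$ act as multiplication by $i$ on the $i$th summand.

Define $M\in\mathcal S^n$ on the first $q+1$ summands by $M_{0j}=M_{j0}=I$ and $M_{jj}=B_j$ for $1\le j\le q$, with the other blocks zero. Choose the last block row and column of $M$ so that $M-T$ has simple eigenvalues. This is possible: after diagonalizing the leading part, border each eigenvalue $a_i$ to form a block

$$\begin{bmatrix}a_i&b_i\\b_i&-a_i\end{bmatrix},$$

with the numbers $a_i^2+b_i^2$ positive and distinct.

For small $\varepsilon>0$, put

$$A=-\tfrac12I+\varepsilon(M-T),\qquad Q=I+\varepsilon(2T-M)\succ0 .$$

Then $A+Q=\frac12I+\varepsilon T$ and $2A+Q=\varepsilon M$. The matrix $A$ has distinct negative eigenvalues, and an orthogonal change of basis at the end makes it diagonal.

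Let $\mathcal Z$ be the set of orthogonal projections $P=P_0\oplus\cdots\oplus P_q\oplus0$ such that

$$\operatorname{rank}P_0=k-1,\qquad\operatorname{rank}P_j=1\ \ (1\le j\le q),\qquad PMP=0 .$$

The last condition says that $P_0P_j=0$ and $P_jB_jP_j=0$ for $1\le j\le q$. Equivalently, $P_0=I-uu^T$ and $P_1=\cdots=P_q=uu^T$ for a common unit zero $u$. It therefore suffices to show that the compact set $\mathcal Z$ is an open subset of $\mathrm{SOL}(L_A,Q)$.

Let $P_*\in\mathcal Z$ and $Y_*=L_A(P_*)+Q$. Since $P_*$ commutes with $A+Q$,

$$Y_*P_*=P_*(2A+Q)P_*=0 .$$

Thus $Y_*=(I-P_*)Q(I-P_*)$. So $P_*$ is a solution, and the ranks of $P_*$ and $Y_*$ add up to $n$.

*Openness.* The function $f(X)=\operatorname{tr}(AX^2+QX)$ has gradient $Y=L_A(X)+Q$. Along a differentiable path of solutions, the nonnegative function $s\mapsto\langle Y(s_0),X(s)\rangle$ vanishes at $s_0$. Hence $f$ has derivative zero along the path. A semialgebraic set has finitely many components, each connected by piecewise differentiable paths. So $f$ is locally constant on the solution set.

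Let $X$ be a solution sufficiently close to $P_*$. Then $X$ has the same rank as $P_*$, and the orthogonal projection $P$ onto its range is close to $P_*$. Write $X=P+Z$ with $Z=PZP$. Multiplying the equation $(L_A(X)+Q)P=0$ on the left by $P$ and by $I-P$, we obtain

$$P(2A+Q)P+PAZ+ZAP=0,\qquad(I-P)TP=-(I-P)(M-T)Z.\tag{12}$$

Constants below are independent of $\varepsilon$.

The second equation in (12) gives $TP-PT=O(\|Z\|)$. So the off-diagonal blocks $P_{ij}$ are $O(\|Z\|)$, and

$$P_{ii}-P_{ii}^2=\sum_{j\ne i}P_{ij}P_{ji}=O(\|Z\|^2).$$

Since $P$ is close to $P_*$, it follows that $\operatorname{tr}P_{ii}=\operatorname{tr}(P_*)_{ii}+O(\|Z\|^2)$. Hence $\langle T,P-P_*\rangle=O(\|Z\|^2)$.

The first equation in (12) gives $\langle2A+Q,Z\rangle=-2\operatorname{tr}(AZ^2)$. Therefore

$$0=f(X)-f(P_*)=\varepsilon\langle T,P-P_*\rangle-\operatorname{tr}(AZ^2)\ge\big(\tfrac12-O(\varepsilon)\big)\|Z\|^2 .$$

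For small $\varepsilon$, this forces $Z=0$. Then (12) shows that $P$ commutes with $T$ and that $PMP=0$. Its diagonal blocks have the same ranks as those of $P_*$, so $X=P\in\mathcal Z$. ∎

## Appendix A

We prove Lemma 7. Let $E$ be nonempty, compact, and semialgebraic. We replace $E$ several times by a compact set that maps bijectively onto it under an affine map.

*Step 1: removing unions.* A closed semialgebraic set is a finite union of sets defined by finitely many nonstrict polynomial inequalities [1, Theorem 2.7.2]. Thus

$$E=\{x:\max_i\min_jp_{ij}(x)\ge0\}$$

for suitable polynomials $p_{ij}$. Introduce a variable for each binary maximum and minimum in this expression. The relation $z=\max\{a,b\}$ is equivalent to

$$z\ge a,\qquad z\ge b,\qquad(z-a)(z-b)\le0,$$

and minima are treated similarly. We obtain a set $E_1\subseteq\mathbb R^{d_1}$ defined by a single system of nonstrict polynomial inequalities. It is the graph of a continuous map on $E$, so it is compact.

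*Step 2: an error bound at one point.* Let $\ell=\dim E_1$ and let $V$ be the real Zariski closure of $E_1$. Then $\dim V=\ell$, and the singular set of $V$ has smaller dimension [1, Sections 2.8 and 3.3].

The set $E_1$ contains an $\ell$-dimensional manifold. Choose a point $x_0$ of this manifold at which $V$ is nonsingular. There are polynomials $h_1,\dots,h_{d_1-\ell}$ that vanish on $V$ and have independent gradients at $x_0$. Near $x_0$, their zero set is an $\ell$-dimensional manifold containing $E_1$. Since $E_1$ itself contains an $\ell$-dimensional manifold through $x_0$, the two sets coincide near $x_0$.

By the implicit function theorem, $\operatorname{dist}(x,E_1)=O(\sum_i|h_i(x)|)$ near $x_0$. Add the redundant inequalities $\pm h_i\le0$ to the system, and translate $x_0$ to the origin.

*Step 3: reduction to degree two.* Introduce a variable for each nonlinear monomial up to the largest degree that occurs. Define it by an equation expressing it as a product of two variables of lower degree, and write each equation as two inequalities. The original inequalities become affine.

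By induction on the degree, near the origin each new variable differs from its monomial by at most a constant times the total violation of these equations. So the local error bound is preserved. After rescaling, we have a compact set

$$E_2=\{x:g_j(x)\le0\text{ for all }j\}\subseteq\{x:\|x\|\le1/4\},\qquad0\in E_2,\qquad\deg g_j\le2,$$

and a constant $H_0\ge1$ such that

$$\operatorname{dist}(x,E_2)\le H_0\sum_jg_j(x)^+\qquad\text{for }\|x\|\le1/H_0 .$$

*Step 4: homogenization.* Let $u=(x,y,w)$ and $e=(0,1,1)/\sqrt2$. Take $B_1=\frac9{10}I-ee^T$, and let the remaining quadratic forms be

$$w^2g_j(x/w),\qquad\pm(\|x\|^2+y^2-w^2),\qquad-yw,$$

each divided by an integer $M_0\ge1$ that bounds the norms of their matrices. The unit vectors at which these remaining forms are all nonpositive are $\pm\psi(x)$ for $x\in E_2$, where

$$\psi(x)=\big(x,\ \sqrt{1-\|x\|^2},\ 1\big)/\sqrt2 .$$

For $\|x\|\le1/4$ we have $(e^T\psi(x))^2>9/10$, so the inequality given by $B_1$ is redundant. Thus $\Omega=\pm\psi(E_2)$, and $e=\psi(0)\in\Omega$.

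Let $u$ be a unit vector near $e$, and put $\xi=x/w$. Since $\|x\|^2+y^2-w^2=1-2w^2$, we have

$$\|u-\psi(\xi)\|=O(|1-2w^2|)=O(M_0c(u)),\qquad\sum_jg_j(\xi)^+=O(M_0c(u)),$$

with absolute constants. As $\psi$ is Lipschitz on the ball of radius $1/4$, Definition 6(b) holds with $H=O(M_0H_0)$.

Finally, the last column of $\psi(x)\psi(x)^T$ begins with $x/2$. Hence an affine map takes $\{uu^T:u\in\Omega\}$ bijectively onto $E$. All these matrices have trace one, so the map agrees on them with a linear map. ∎
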